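\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newproof{pf}{Proof}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MMSE}{\mathrm{MSE}^{\mathrm{MMSE}}}
\newcommand{\Oracle}{\mathrm{MSE}^{\mathrm{Oracle}}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\begin{frontmatter}
\title{On the Intractability of MMSE Denoising Under Sparse Representation Modeling Over a Redundant Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Bernoulli--Gaussian model, each atom of a known dictionary enters the signal independently with probability $P$ and carries a Gaussian coefficient. Over a unitary dictionary the Minimum-Mean-Squared-Error (MMSE) denoiser is a scalar shrinkage, and many algorithms attempt to approximate it over redundant dictionaries. We show that no efficient algorithm can do so in general, even within a constant factor of the optimal error, and even on typical signals of the model. For every sufficiently small $P$ we construct random dictionaries with normalized atoms on which the MMSE error is at most $1+\varepsilon$ times that of an oracle that knows the support, while every polynomial-size estimator has error at least $c\ln(1/P)$ times the oracle's. The probability $P$, the signal-to-noise ratio and the redundancy do not grow or vanish with the dimension. The lower bound assumes the hardness of noisy random 3XOR equations at constant density. Under a stronger form of this assumption it holds for a fixed sequence of dictionaries, and so survives unlimited training of the estimator.
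\end{abstract}

\begin{keyword}
Sparse representations \sep MMSE \sep Redundant dictionary \sep Bayesian estimation \sep Oracle \sep Average-case complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

Suppose that a signal $\ve w=\ve D\ve x$ is a combination of a few columns (atoms) of a known dictionary $\ve D$, and that it is to be recovered from a measurement $\ve y=\ve w+\ve v$ with white Gaussian noise. Once a prior is placed on $\ve x$, the best denoiser in mean square is the conditional mean, or MMSE estimator. The customary benchmark is an oracle that is told the support of $\ve x$.

Turek, Yavneh, Protter and Elad \cite{TYPE} studied the prior in which each atom is active independently with probability $P$ and has a Gaussian coefficient. For a unitary dictionary they wrote the MMSE estimator as an explicit shrinkage. They also bounded its error by the oracle error times a factor that, at a fixed noise level, is logarithmic in $1/P$. For a general dictionary the estimator is a sum over all supports. A number of approximations to this sum have been proposed \cite{LS,SPZ,EY,SSRLE}, and near-oracle guarantees for practical algorithms are known under restricted isometry or coherence conditions \cite{CT,BEE}. The question behind this work is whether the performance of the MMSE estimator can be reached efficiently once the dictionary is no longer unitary.

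The NP-hardness of sparse approximation \cite{Nat} does not settle the question. That result and its successors \cite{ZWJ,FKT,GVV,LMW} concern algorithms that must return a sparse vector, whereas a denoiser may return anything. Evidence of hardness for unrestricted estimators is given in \cite{BDT,KKMR}, on instances whose support is correlated with the dictionary. In the Bayesian model the signal is independent of the dictionary, and this can help a great deal. Chandrasekaran, Meka and Stavropoulos \cite{CMS} showed that, for a random support and any dictionary, efficient prediction needs only a number of measurements polynomial in the sparsity, up to logarithmic factors. For Gaussian matrices a hard phase is conjectured \cite{BKMMZ}, and is supported by results on restricted classes of algorithms \cite{GZ,CMW,FP}. Finally, posterior sampling is cryptographically hard when the prior itself may be designed for the purpose \cite{GJPPX}. Here the prior is a fixed product distribution, and only the dictionary is at our disposal.

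In this work we answer the question in the negative, assuming that noisy random 3XOR equations are hard \cite{Feige,Alek}. We construct dictionaries on which
\[
\text{MMSE error}\le(1+\varepsilon)\cdot\text{oracle error},
\]
and yet, with probability tending to one,
\[
\text{error of any efficient estimator}\ge c\ln(1/P)\cdot\text{oracle error}.
\]
Here $c>0$ is a universal constant, and $P$ and the noise level stay fixed as the dimension grows. On these dictionaries, not knowing the support costs almost nothing statistically, and a logarithmic factor computationally. We are not aware of an earlier reduction that gives any constant-factor gap for this model with fixed parameters.

The main obstacle is that the Gaussian coefficients destroy any arithmetic structure built into the atoms. We overcome it with the classical independence property of Gamma variables \cite{Lukacs}. For suitable atoms, a Gaussian multiple of a random atom has independent entries, so a measurement reveals only how many active atoms touch it. Such counts can carry a noisy XOR encryption of a few bits of the support. We then add random measurements that fall just short of determining the signal, so that these few bits decide between almost perfect recovery and a large error. This last step uses random binning \cite{SW} and the all-or-nothing behavior of Gaussian measurements \cite{RXZ}. Hiding inputs inside a sum is in the spirit of additive randomized encodings \cite{HIKR}. We treat imperfect hiding as random exposure, as in \cite{DDF}, and contain the exposure by a closure argument of the kind used in proof complexity \cite{AR}.

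Section \ref{sec:back} describes the model and the hardness assumptions. Section \ref{sec:dict} constructs the dictionary. Section \ref{sec:perf} bounds the errors of the MMSE estimator and of efficient estimators, and contains the main results, Theorems \ref{th:main} and \ref{th:fixed}. Section \ref{sec:sum} concludes.

\section{Background}\label{sec:back}

\subsection{The Signal Model}

The dictionary $\ve D\in\real^{n\times m}$ has columns of unit norm. Each index belongs to the support $\mathcal S$ independently with probability $P$. The entries of $\ve x$ on $\mathcal S$ are independent $\normal(0,\sigma_x^2)$ variables, and the others are zero. We observe
\[
\ve y=\ve w+\ve v,\qquad \ve w=\ve D\ve x,\qquad \ve v\sim\normal(0,\sigma^2\ve I_n).
\]
When $\ve D$ is random, it is independent of $(\ve x,\ve v)$ and known to the estimator.

\subsection{The Estimators}

Errors are measured on the signal $\ve w$. For a unitary dictionary this is the same as measuring them on $\ve x$. For a given $\ve D$, let
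\begin{align}
\MMSE(\ve D)&=\E\|\E[\ve w\mid\ve y]-\ve w\|^2,\nonumber\\
\Oracle(\ve D)&=\E\|\E[\ve w\mid\ve y,\mathcal S]-\ve w\|^2=\sigma^2\,\E\sum_j\frac{\theta_j}{1+\theta_j},\label{eq:oracle}
\end{align}
where the $\theta_j$ are the eigenvalues of $(\sigma_x/\sigma)^2\ve D_{\mathcal S}^T\ve D_{\mathcal S}$. Clearly $\Oracle\le\MMSE$.

An \emph{efficient estimator} is a family of randomized Boolean circuits of polynomial size that reads polynomially many bits of each entry of $(\ve D,\ve y)$ and returns a vector $\hat{\ve w}\in\real^n$. This includes all polynomial-time algorithms. The output need not be sparse over $\ve D$.

\subsection{Noisy XOR Equations}

Let $\ve A$ be a fixed or random matrix over $\mathbb F_2$ with $N$ columns. Let $\ve s\in\mathbb F_2^N$ be uniform, and let $\ve e$ have independent Bernoulli$(p)$ entries. We call a sequence of such matrices \emph{$p$-hard} if every polynomial-size circuit family that accepts $(\ve A,\text{a uniform vector})$ with probability $o(1)$ also accepts $(\ve A,\ve A\ve s+\ve e)$ with probability $o(1)$. This is implied by pseudorandomness of $\ve A\ve s+\ve e$.

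In a \emph{random 3XOR system}, each row, or equation, is given by three independent uniform indices, and is the sum of the corresponding unit vectors.\footnote{The usual version, with distinct indices, implies ours. The $O(1)$ equations with a repeated index can be given random right-hand sides. These have the correct law in the uniform case, and are correct with probability bounded away from zero in the other case.}

\begin{assumption}\label{as:random}
There is $p\in(0,1/2)$ such that, for every constant $C$, the random 3XOR system with $CN$ equations is $p$-hard.
\end{assumption}

This is the sparse form of learning parity with noise, studied in \cite{Feige,Alek,ABW}. For the result on fixed dictionaries we use the following stronger conjecture, versions of which appear in \cite{Alek,ADINZ}.

\begin{assumption}\label{as:fixed}
There is $p\in(0,1/2)$ such that a sequence of matrices is $p$-hard whenever it has $O(N)$ rows, at most three ones in each row, and every nonempty set of rows that sums to zero has $\Omega(N)$ elements.
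\end{assumption}

\section{A Hard Dictionary}\label{sec:dict}

We work with $\sigma_x=\sigma=1$ and build atoms that all have the same norm $\Theta$. Dividing $\ve D$ and $\ve y$ by $\Theta$ gives normalized atoms and $\sigma_x/\sigma=\Theta$, and leaves all error ratios unchanged. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$, all other parameters being fixed.

\subsection{Atoms with Independent Entries}

Let $\zeta_1,\dots,\zeta_t$ be independent symmetric variables whose squares have the Gamma law with shape $1/(2t)$ and scale $2$. Write $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_t)$ and $\ve a=\boldsymbol\zeta/\|\boldsymbol\zeta\|$.

\begin{proposition}\label{pr:gamma}
If $x\sim\normal(0,1)$ is independent of $\ve a$, then $x\ve a$ has the law of $\boldsymbol\zeta$.
\end{proposition}

\begin{pf}
A sum of independent Gamma variables with a common scale is independent of their proportions. Thus $\|\boldsymbol\zeta\|$ is independent of $\ve a$. Its square is Gamma with shape $1/2$ and scale $2$, which is the law of $x^2$. The claim follows because $\ve a$ and $-\ve a$ have the same law. \done
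\end{pf}

A dictionary is finite, so we fix lists $\mathcal A_M$ of $M$ unit vectors in $\real^t$ whose empirical distributions converge weakly to the law of $\ve a$ as $M\to\infty$. After a small perturbation we may assume that $|a_t|\ge1/M$ for every vector in $\mathcal A_M$.

The number of terms in a sum of the $\zeta$'s can be read from repeated observations.

\begin{lemma}\label{le:count}
Let $K$ be a nonnegative integer variable with a fixed law. Given $K$, let $Y_1,\dots,Y_R$ be independent, each equal to $4^t$ times a sum of $K$ independent copies of $\zeta_1$, plus standard Gaussian noise. As $R,t\to\infty$, the value of $K$ can be recovered from the number of indices with $|Y_j|\le2^t$, with error probability tending to zero.
\end{lemma}

\begin{pf}
The Gamma density gives $\Pr(|\zeta_1|\le r^t)\to r$ for $0<r<1$, so $|\zeta_1|^{1/t}$ tends in law to a uniform variable on $[0,1]$. The noise $v$ satisfies $|4^{-t}v|^{1/t}\to1/4$. These limits are almost surely distinct, so the largest term dominates the sum. For fixed $K$, therefore, $|4^{-t}Y_1|^{1/t}$ tends in law to the maximum of $1/4$ and $K$ independent uniform variables. Hence $\Pr(|Y_1|\le2^t\mid K)\to2^{-K}$. By Chebyshev's inequality the observed frequency has the same limit, and these limits are distinct for distinct $K$. \done
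\end{pf}

\subsection{The Parameters}

Let $H$ be the binary entropy in nats, and put $\delta=\ln2-H(p)>0$. Choose $\mu\ge1$ and then $\eta>0$ so that $p+9\eta<1/2$ and
\begin{equation}\label{eq:const}
e^{-\mu}\le\frac\delta{10},\qquad H(p+9\eta)\le H(p)+\frac\delta{10},\qquad 3\mu\sqrt\eta\le\frac\delta{10}.
\end{equation}
Let $J=\lceil\eta^{-2}\rceil N$, and let $\ve A$ be a random 3XOR system with $2J$ equations. The first $J$ equations are called \emph{plain}, and the others \emph{carrying}. A set of variables \emph{contains} an equation if it includes all of its variables, and \emph{meets} it if it includes at least one.

\begin{lemma}\label{le:graph}
There are constants $\Delta\ge2$ and $0<\omega\le1/4$ such that w.h.p.:
\begin{enumerate}
\item At most $\eta J$ equations involve a variable that occurs more than $\Delta$ times. We call these equations \emph{discarded}.
\item Every nonempty set $V$ of at most $2\omega N$ variables contains fewer than $0.55|V|$ equations.
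\item Every set of at most $\omega N$ variables meets at most $2\eta J$ equations.
\end{enumerate}
\end{lemma}

\begin{pf}
Consider the total number of occurrences of the variables that occur at most $\Delta$ times. It has bounded differences, and its mean is $N\E[X\mathbf 1_{X\le\Delta}]+o(N)$, where $X$ is Poisson with mean $6J/N$. For large $\Delta$ it is thus w.h.p.\ at least $6J-\eta J$, which gives the first claim. The third claim follows once $\Delta\omega N\le\eta J$. The second fails with probability at most
\[
\sum_{1\le j\le2\omega N}\Big(\frac{eN}{j}\Big)^{j}\Big(\frac{2eJ(j/N)^3}{0.55j}\Big)^{0.55j}\le\sum_{1\le j\le2\omega N}\big(C(j/N)^{0.1}\big)^j
\]
for a constant $C$. This tends to zero if $\omega$ is small. \done
\end{pf}

Put $\eta_1=\omega/(20(1+18J/N))$ and $\mu_e=-\frac12\ln(1-2p)$. A Poisson variable with mean $\mu_e$ is odd with probability $p$. Choose $\Lambda_0$ and then an integer $B_0$ so large that:
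\begin{itemize}
\item a Poisson$(\Lambda_0)$ variable is at most $B_0$ and has any prescribed parity with probability at least $(1-\eta_1/2)/2$;
\item a Poisson$(\mu_e)$ variable, given either parity, is at most $B_0$ with probability at least $1-\eta_1/2$;
\item a Poisson$(\mu)$ variable is at most $B_0$ with probability at least $1-\eta_1/2$.
\end{itemize}
Next let $X$ be Poisson$(\Lambda_1)$, and let $\nu$ be its law conditioned on $|X-\Lambda_1|\le\Lambda_1^{2/3}$. The ratios of neighboring probabilities tend to one uniformly on this range as $\Lambda_1\to\infty$. We can therefore fix $\Lambda_1\ge B_0$ such that
\begin{equation}\label{eq:mask}
\Pr(X+j=i)\ge(1-\eta_1/2)\,\nu(i)\qquad\text{for all $i$ and all integers $0\le j\le3B_0$}.
\end{equation}
Put $B_1=\lceil2\Lambda_1\rceil$. Finally let $t=\Delta R+1$, where $R$ is a large constant fixed in the proof of Lemma \ref{le:read}. All the constants so far depend only on $p$.

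Given $0<\varepsilon\le1$ and a small $P$, define
\begin{gather*}
k=\lceil8(2R+\mu)/\varepsilon\rceil J,\qquad L=\ln(1/P),\qquad \ell=\lfloor\log_2(L^{-6}/P)\rfloor,\\
\lambda=2^\ell P,\qquad \Gamma=e^{L^3},\qquad n_h=\lceil k/L\rceil .
\end{gather*}
Then $L^{-6}/2<\lambda\le L^{-6}$, and $L\le\ell\le2L$ for small $P$. We write $o_P(k)$ for a quantity that, for large $N$, is bounded by $k$ times a function of $P$ tending to zero with $P$. Since $k/J$ does not depend on $P$, such terms are negligible compared with $\delta J$.

We also need the entropy of one noisy sign. Let $\xi,v$ be standard Gaussians and $b$ a uniform sign, all independent, and let $y=\xi b+v$. The posterior probability of $b$ is $q=q(b\mid\xi,y)=1/(1+e^{-2b\xi y})$. Put
\[
h=-\E\ln q,\qquad h_\tau=-\E\ln\big(q+(1-q)e^{-4\tau\xi^2}\big)\quad(\tau>0).
\]
These numbers are positive. Since $\E[(1-q)/q\mid\xi]=1$ and $\ln(1+z)\le z$,
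\begin{equation}\label{eq:htau}
0\le h-h_\tau\le\E e^{-4\tau\xi^2}=(1+8\tau)^{-1/2}.
\end{equation}
Define $\HH$ and a gain $\gamma$ by
\begin{equation}\label{eq:gain}
\HH=k\ell h+\mu J\ln2,\qquad (\gamma\sqrt k)^{n_h}=e^{\HH-\delta J/2}.
\end{equation}
Note that $\ln(\gamma\sqrt k)$ is of order $L^2$.

\subsection{The Construction}

The atoms are arranged in \emph{cells} and \emph{sources}.
\begin{itemize}
\item There are $\lfloor k/\lambda\rfloor$ \emph{data cells}. Each has one atom for every label $\ve b\in\{\pm1\}^\ell$. These atoms have weight $\alpha=1$.
\item Each variable of $\ve A$ has a \emph{key source} of rate $\Lambda_0$. Each equation has a \emph{noise source} of rate $\mu_e$ and a \emph{mask source} of rate $\Lambda_1$. A source of rate $\Lambda$ has one atom for every $\ve a\in\mathcal A_{\lfloor\Lambda/P\rfloor}$.
\item Each carrying equation has a \emph{message source}, made of $\lceil\mu/\lambda\rceil$ \emph{message cells}. A message cell has one atom for every $\ve a\in\mathcal A_{2^{\ell-1}}$ and every label $\ve b\in\{\pm1\}$. This atom has weight $\alpha=a_t$.
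\end{itemize}
Every cell has $2^\ell$ atoms, of which $\lambda$ are active on average. A cell is \emph{single} if exactly one is active. For a cell $g$ put
\[
\xi_g=\sum_{i\in g}x_i\alpha_i,\qquad \ve u_g=\sum_{i\in g}x_i\alpha_i\ve b_i .
\]
Let $\ve u$ be the concatenation of all the $\ve u_g$, and let $\ve u_{\rm d}$ be its part in the data cells. The \emph{ports} of a source atom with vector $\ve a$ and coefficient $x$ are the numbers $4^txa_j$, $j<t$.

We specify $\ve D$ by listing the entries of $\ve w=\ve D\ve x$, each of which is linear in $\ve x$.
\begin{enumerate}
\item \emph{Amplitude rows:} the number $\Gamma\xi_g$, for every cell $g$.
\item \emph{Data rows:} the vector $\ve u_{\rm d}$.
\item \emph{Check rows:} $R$ rows for every equation that is not discarded. Each is a sum of ports. It takes one port from each atom of the key source at each of the three positions, one from each atom of the noise source, one from each atom labeled $+1$ in the message source (if any), and two from each atom of the mask source. No port is used twice, which is possible because $t-1=\Delta R$.
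\item \emph{Hash rows:} the vector $\gamma\ve G\ve u$, where $\ve G$ has $n_h$ rows and independent $\normal(0,1)$ entries.
\item \emph{The last row:} its nonnegative entries bring the norm of every atom to $\Theta$.
\end{enumerate}
Any constant $\Theta\ge2\Gamma$ may be used. Indeed, w.h.p.\ the hash part of every atom has squared norm at most $2\gamma^2\ell n_h=e^{O(L^2)}$, so for small $P$ the first four parts have norm below $2\Gamma$. On the exceptional event we replace $\ve G$ by zero, which affects no w.h.p.\ statement. Both $n$ and $m$ are of order $N$, and $m\ge n$ for small $P$. The only randomness in $\ve D$ is $(\ve A,\ve G)$.

The \emph{count} of a source is its number of active atoms, where in a message source we count only those labeled $+1$. Every check row of an equation $c$ receives the same number of active ports,
\begin{equation}\label{eq:K}
K_c=(\text{three key counts})+(\text{noise count})+(\text{message count})+2\,(\text{mask count}).
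\end{equation}
Let $\beta_c$ be the parity of the message count, with $\beta_c=0$ for plain equations. The parities of the $K_c$ are a noisy XOR encryption of $\boldsymbol\beta$. Roughly speaking, $\HH$ is the entropy of the labels given the amplitude and data rows. By \eqref{eq:gain}, the hash rows fall short of it by $\delta J/2$. Decrypting $\boldsymbol\beta$ supplies almost $\delta J$ more.

\section{Performance Analysis}\label{sec:perf}

Throughout this section $P$ is sufficiently small, depending on $p$ and $\varepsilon$. We put
\[
r_0^2=k/L^5,\qquad r_1^2=k\ell h_1/2,\qquad r_2^2=3k\ell .
\]
By the law of large numbers, $\|\ve u\|\le r_2$ w.h.p. Since $n_h\ln L=o_P(k)$, Equation \eqref{eq:gain} gives
\begin{equation}\label{eq:cap}
(C\gamma r_j)^{n_h}=e^{\HH-\delta J/2+o_P(k)}\qquad(j=0,2)
\end{equation}
for every constant $C>0$. We shall also use the fact that a ball of radius $r\sqrt{n_h}$ in $\real^{n_h}$ has volume at most $(2\pi er^2)^{n_h/2}$.

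\subsection{MMSE Performance Bound}

No hardness assumption is used in this subsection, and computation is unrestricted.

\begin{lemma}\label{le:read}
The measured check rows determine a vector $\hat{\boldsymbol\beta}$ that w.h.p.\ differs from $\boldsymbol\beta$ on at most $(p+9\eta)J$ carrying equations.
\end{lemma}

\begin{pf}
As $P\to0$, the counts of the sources of an equation tend to independent Poisson variables. By Proposition \ref{pr:gamma}, their active ports tend in law to independent copies of $4^t\zeta_1$. The limiting law of $K_c$ is one of finitely many, none of which depends on $R$. Fix $R$ so that the rule of Lemma \ref{le:count} errs with probability at most $\eta/8$ for each of them. The rule is almost everywhere continuous, so for small $P$ it errs with probability at most $\eta/4$. Given $\ve A$, each error event is independent of all but $3\Delta$ others. Thus w.h.p.\ at most $\eta J$ equations are misread. Assigning arbitrary values to the discarded equations, we obtain bits $\hat z_c$ that differ from $K_c\bmod2$ in at most $2\eta J$ places.

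Let $\ve s$ and $\ve e$ be the parities of the key and noise counts, so that $K_c\equiv(\ve A\ve s+\ve e)_c+\beta_c$. For $\ve s'\in\mathbb F_2^N$, let $d_1(\ve s')$ and $d_2(\ve s')$ be the fractions of plain and of carrying equations on which $\ve A\ve s'$ differs from $\ve A\ve s+\ve e$. Given $\ve s$, both are averages of $J$ independent indicators with the same mean. Hoeffding's inequality and a union bound show that w.h.p.\ $|d_1(\ve s')-d_2(\ve s')|\le2\eta$ for all $\ve s'$. Also $d_1(\ve s)\le p+\eta$ w.h.p.

Choose $\hat{\ve s}$ to minimize the disagreement between $\ve A\hat{\ve s}$ and $\hat{\ve z}$ on the plain equations. Then $d_1(\hat{\ve s})\le p+5\eta$, and hence $d_2(\hat{\ve s})\le p+7\eta$. The vector $\hat{\boldsymbol\beta}=\hat{\ve z}+\ve A\hat{\ve s}$ has the required accuracy. \done
\end{pf}

\begin{lemma}\label{le:decode}
There is an estimator $\hat{\ve u}$ such that $\|\hat{\ve u}-\ve u\|\le r_0$ w.h.p.
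\end{lemma}

\begin{pf}
We form a list of candidates from the first three kinds of rows, and use the hash rows to choose among them.

Let $y_g$ be the measured amplitude row of cell $g$, and put $\hat\xi_g=y_g/\Gamma$. The cell is \emph{loud} if $|y_g|>L$. It is \emph{regular} if it is single and loud, or if it is empty and not loud. In a nonempty cell $\xi_g$ has density at most $2^\ell$, because $|\alpha|\ge2^{-\ell}$. A cell is therefore irregular with probability at most $\lambda^2+2e^{-L^2/2}+2^{\ell+1}L/\Gamma=O(\lambda^2)$.

Define a probability distribution $Q_g$ on \emph{descriptions} of the cell as follows.
\begin{itemize}
\item With probability $1-\lambda^2$ use a regular description. If the cell is not loud, this is the zero vector. If it is loud, this is $\hat\xi_g\ve b$. Here $\ve b$ is uniform for a message cell. For a data cell with measured data rows $y_{g,j}$, it has law $\prod_jq(b_j\mid\hat\xi_g,y_{g,j})$.
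\item With probability $\lambda^2$ use a vector with entries in $\Gamma^{-1}\mathbb Z$, chosen with probability proportional to $e^{-\|\cdot\|_1}$.
\end{itemize}
The description of a message cell also includes a bit. For a regular description the bit is $1$ exactly when the cell is loud and $\ve b=+1$. For a grid description it is a fair coin. Let $Q=\prod_gQ_g$.

The \emph{correct} description of a regular cell is the regular one, with the true label if the cell is single. For an irregular cell it is the grid point nearest to $\ve u_g$, together, in a message cell, with the parity of the number of active atoms labeled $+1$. W.h.p.\ the vector $\ve u^*$ of the correct description satisfies
\[
\|\ve u^*-\ve u\|^2=O\big(k\ell/(\lambda\Gamma^2)\big)\le\gamma^{-2}.
\]

We next bound the expectation of $-\ln Q_g(\text{correct})$. A grid description costs $O(L^4+\|\ve u_g\|_1)$, so irregular cells and the factor $1-\lambda^2$ contribute $O(\lambda^2L^4)$. Replacing $\xi_g$ by $\hat\xi_g$ changes $\ln q$ by at most $2|\hat\xi_g-\xi_g||y_{g,j}|$. The expectation is thus at most $\lambda\ell h+O(\lambda^2L^4)$ for a data cell, and $\lambda\ln2+O(\lambda^2L^4)$ for a message cell. There are $O(k/\lambda)$ independent cells, so w.h.p.
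\begin{equation}\label{eq:Qcorrect}
Q(\text{correct})\ge e^{-\HH-o_P(k)}.
\end{equation}

A description assigns to each carrying equation the sum modulo $2$ of the bits of its cells. Let $F$ be the set of descriptions for which these sums differ from $\hat{\boldsymbol\beta}$ in at most $(p+9\eta)J$ places. By Lemma \ref{le:read}, the correct description is in $F$ w.h.p. Under $Q$, the sums of the equations that have a loud cell are independent fair bits. W.h.p.\ there are $(1-e^{-\mu})J-o_P(k)$ such equations. A Hamming ball of radius $(p+9\eta)J$ has at most $e^{H(p+9\eta)J}$ points, so \eqref{eq:const} yields $Q(F)\le e^{-0.7\delta J}$.

Our list consists of the descriptions in $F$ whose $Q$-probability is at least $e^{-\HH-\delta J/10}$. W.h.p.\ it has at most $e^{\HH-0.6\delta J}$ members, and by \eqref{eq:Qcorrect} it includes the correct one. The list and $\ve u$ are independent of $\ve G$ and of the noise in the measured hash rows $\ve y_h$.

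Return the vector $\hat{\ve u}$ of any member that passes the test $\|\ve y_h-\gamma\ve G\hat{\ve u}\|\le2\sqrt{n_h}$. For a given member, the residual has independent Gaussian entries of variance $1+\gamma^2\|\hat{\ve u}-\ve u\|^2$. Hence $\ve u^*$ passes w.h.p., while a member at distance greater than $r_0$ passes with probability at most $(4/(\gamma r_0))^{n_h}$. By \eqref{eq:cap}, the probability that any such member passes is at most $e^{-\delta J/10+o_P(k)}$, which tends to zero. \done
\end{pf}

\begin{theorem}\label{th:mmse}
W.h.p.\ over the dictionary,
\[
(1-\varepsilon/4)k\le\Oracle(\ve D)\le\MMSE(\ve D)\le(1+\varepsilon/4)k .
\]
\end{theorem}

\begin{pf}
The amplitude rows alone give $\ve D_{\mathcal S}^T\ve D_{\mathcal S}$ one eigenvalue of at least $\Gamma^2$ for each nonempty data cell. The expected number of such cells is $k-o_P(k)$, so \eqref{eq:oracle} gives the lower bound.

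For the upper bound we exhibit an estimator. On the check rows, the hash rows and the last row, return the measurement. The error is at most $2JR+n_h+1$.

On an amplitude row, return $y_g$ if the cell is loud and zero otherwise. The expected error is $O(Le^{-L^2/2})$ for an empty cell. By the density bound above, it is at most $1+O(2^\ell L^3/\Gamma)$ for a nonempty one. These rows contribute at most $k+\mu J+o_P(k)$.

On the data rows return $\hat{\ve u}_{\rm d}$, or zero if no member passes the test or $\|\hat{\ve u}\|>2r_2$. By the Cauchy--Schwarz inequality the expected error is at most $r_0^2+O(k\ell\sqrt{f(\ve D)})$. Here $f(\ve D)$ is the conditional probability that Lemma \ref{le:decode} fails or $\|\ve u\|>r_2$, and it tends to zero in probability. The bound now follows from $(2R+\mu)J\le\varepsilon k/8$. \done
\end{pf}

\subsection{Simulating the Check Rows}\label{sec:sim}

We now show that the check rows can be generated from little more than the noisy parities. Finite lists and finite masks hide the counts imperfectly, and a constant fraction of the sources must be allowed to fail.

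We first move part of the measurement noise to the ports. Put $\vartheta^2=1/(14B_1)$. If a source has at most $B_1$ active atoms, add an independent $\normal(0,\vartheta^2)$ variable to every port of these atoms. A check row receives at most $7B_1$ such variables. Reduce the variance of its own noise accordingly. This variance remains at least $1/2$, and the joint law of $(\ve D,\ve x,\ve y)$ is unchanged. The \emph{record} of an active atom consists of its ports, so modified, and the number $xa_t$.

\begin{lemma}\label{le:dom}
For every $\eta_2>0$ there are laws $\pi,\pi_0$ on $\real$ with the following property. For all large $M$ and all $j\le B_1$, the records of $j$ distinct random atoms from $\mathcal A_M$ have a joint law that is at least $(1-\eta_2)(\pi^{\otimes(t-1)}\otimes\pi_0)^{\otimes j}$, as a measure.
\end{lemma}

\begin{pf}
Let $\phi_\vartheta$ denote the $\normal(0,\vartheta^2)$ density. Given $\ve a$, a record has density
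\[
\frac1{|a_t|}\,\phi_1\Big(\frac\xi{a_t}\Big)\prod_{i<t}\phi_\vartheta\Big(z_i-\frac{4^t\xi a_i}{a_t}\Big)
\]
at $(z_1,\dots,z_{t-1},\xi)$. Restrict to the compact set where $|z_i|\le T$ and $1/T\le|\xi|\le T$. There this function, extended by zero at $a_t=0$, is jointly continuous in $(\ve a,\ve z,\xi)$.

The vectors of $j$ distinct random atoms converge in law to independent copies of $\ve a$. The joint density of their records therefore converges uniformly on the $j$-th power of the compact set. By Proposition \ref{pr:gamma}, the limit is a product of one-dimensional densities, the same for every port, which are positive and continuous on the relevant ranges. Let $\pi$ and $\pi_0$ be their normalized restrictions. The claim follows by taking $T$ large and then $M$ large. \done
\end{pf}

If one law is at least $1-\eta_1$ times another, we can sample it by tossing a coin, using the second law with probability $1-\eta_1$ and a residual law otherwise. We apply this with $\eta_2=\eta_1/(4B_0)$, and use the convergence of the binomial counts to Poisson ones as $P\to0$. Draw $\ve s$ uniformly and $\ve e$ with Bernoulli$(p)$ entries. The sources can then be generated \emph{exactly} as follows, each being declared \emph{clean} with probability at least $1-\eta_1$.
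\begin{itemize}
\item A clean key source $i$ has a count of at most $B_0$ and of parity $s_i$, drawn from a law that depends only on $s_i$. Its active ports are independent with law $\pi$. A clean noise source is generated in the same way from $e_c$. Unclean key and noise sources use their residual laws and ignore $\ve s$ and $\ve e$.
\item A message source is clean if it has at most $B_0$ active atoms, no two of them share a cell, and the coin from Lemma \ref{le:dom} with $j=1$ succeeds for each. Both labels use the same list. Hence, given that the source is clean, and given its occupied cells and their amplitudes $\xi_g$, the labels are uniform and the ports have law $\pi$, all independently.
\item The masks are generated last. Let $T_c\le5B_0$ be the contribution to \eqref{eq:K} of the clean key, noise and message sources. By \eqref{eq:mask}, we may take the count of a clean mask to be $X_c-\lfloor T_c/2\rfloor$, with an independent $X_c\sim\nu$, and its active ports to be independent with law $\pi$. Its coin succeeds with probability exactly $1-\eta_1$, whatever the value of $T_c$.
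\end{itemize}
The indicators of cleanliness are independent of each other and of $(\ve A,\ve s,\ve e)$.

Call an equation \emph{exposed} if its noise, message or mask source is unclean. If $c$ is not exposed, then the clean sources contribute to each of its rows a sum of
\begin{equation}\label{eq:hide}
(T_c\bmod2)+2X_c
\end{equation}
independent variables of law $\pi$. Its rows, including the variance of their remaining noise, can thus be generated from $T_c\bmod2$ and the records of the unclean key sources.

Let $Z_0$ consist of the variables whose key source is unclean and the variables of the exposed equations. By the choice of $\eta_1$, w.h.p.\ $|Z_0|\le\omega N/10$. Starting with $Z=Z_0$, apply the following rules in a fixed order for as long as possible.
\begin{enumerate}
\item If an equation meets $Z$ and has exactly one distinct variable outside $Z$, add that variable.
\item Otherwise, if two equations meet $Z$ and share a variable outside $Z$, add all their variables.
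\end{enumerate}
At the end, every equation that meets $Z$ is either contained in $Z$ or has exactly two variables outside it. These \emph{pairs} are disjoint. We partition the complement of $Z$ into \emph{classes}, namely the pairs and the remaining singletons. An equation that does not meet $Z$ is called \emph{free}.

\begin{proposition}\label{pr:sim}
The following statements hold.
\begin{enumerate}
\item If $\ve A$ satisfies Lemma \ref{le:graph} and $|Z_0|\le\omega N/10$, then $|Z|\le\omega N$.
\item Given the cleanliness indicators, $Z$, and the equations that meet $Z$, the free equations are independent uniform triples of variables outside $Z$.
\item Given $\ve D$ and the cleanliness indicators, a polynomial-size circuit can generate $\ve u$, and all of $\ve y$ except its last entry, from the following bits:
\begin{itemize}
\item $s_i$ for $i\in Z$, and $s_i+s_j$ for the pairs $\{i,j\}$;
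\item $e_c$ for the equations that meet $Z$;
\item $z_c=(\ve A\ve s+\ve e)_c$ for the free equations.
\end{itemize}
The labels in the message source of a free equation affect the check rows only through $z_c+\beta_c$.
\end{enumerate}
\end{proposition}

\begin{pf}
A step that adds $j\le3$ variables adds at least $2j/3$ contained equations. If $|Z|$ ever exceeded $\omega N$, then at the first such moment $Z$ would contain at least $\frac23(|Z|-|Z_0|)\ge0.6|Z|$ equations. This contradicts Lemma \ref{le:graph}.

The procedure inspects only equations that meet the current set $Z$. Replacing the free equations by any other triples outside the final $Z$ leaves its whole run unchanged. This proves the second claim.

For the third claim, generate the data cells, the message sources (given their indicators), and the unclean key and noise sources directly. This gives $\ve u$, $\boldsymbol\beta$, and the amplitude, data and hash rows. The variables of an exposed equation lie in $Z$, so all its counts, and then its mask and its rows, can be generated as well. For any other equation the listed bits and $\beta_c$ determine $T_c\bmod2$, and we use \eqref{eq:hide}. For a free equation this parity is $z_c+\beta_c$.

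It remains to discuss precision. Apart from Gaussian variables, the procedure samples from finitely many laws of bounded dimension. These have Gaussian tails and do not depend on $N$. Tables of polynomial size therefore sample them to accuracy $N^{-10}$, except with probability $N^{-10}$. Every generated row has independent Gaussian noise of variance at least $1/2$. The rounding thus changes $\ve u$ by $o(1)$, and changes the conditional law of the bits of $\ve y$ read by the estimator by $o(1)$ in total variation. The claim is to be understood up to these errors. \done
\end{pf}

\subsection{Performance Bound for Efficient Estimators}

The \emph{ideal experiment} is the procedure of Proposition \ref{pr:sim}, with the bits $z_c$ of the free equations replaced by independent fair bits. The joint law of $\ve D$, the cleanliness indicators and the cells is unchanged. In this experiment even unlimited computation cannot recover the data rows.

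Let $\FF$ be the following information: $\ve A$, the cleanliness indicators, the measured amplitude, data and check rows, the set of single cells, all the $\xi_g$, and the vectors $\ve u_g$ of the cells that are not single or that belong to an equation meeting $Z$. Let $\rho$ be the conditional law of $\ve u$ given $\FF$, and let $\rho'$ be its conditional law given $(\FF,\ve G,\ve y_h)$. Put
\[
U(\ve u)=\{\ve u':\|\ve u'_{\rm d}-\ve u_{\rm d}\|\le r_1\}.
\]

\begin{lemma}\label{le:ideal}
In the ideal experiment, $\rho'(U(\ve u))\le e^{-\delta J/5}$ w.h.p.
\end{lemma}

\begin{pf}
Given $\FF$, the only unknowns in $\ve u$ are the label signs of the single data cells and of the active message atoms of free equations. These signs are independent under $\rho$. The former have posterior $q$. The latter are uniform, by the last claim of Proposition \ref{pr:sim}. Changing a sign in cell $g$ adds $4\xi_g^2$ to the squared distance. Let $q_i$ be the probability of the true value of sign $i$, and let $g(i)$ be its cell. Markov's inequality gives, for every $\tau>0$,
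\begin{equation}\label{eq:chernoff}
\rho\{\ve u':\|\ve u'-\ve u\|\le r\}\le e^{\tau r^2}\prod_i\Big(q_i+(1-q_i)e^{-4\tau\xi_{g(i)}^2}\Big).
\end{equation}

Take $r=r_0$ and $\tau=L^4$, so that $\tau r^2=k/L$. W.h.p.\ there are $k(1-O(\lambda))$ single data cells. By the law of large numbers and \eqref{eq:htau}, their factors have product $e^{-k\ell h+o_P(k)}$ w.h.p.

A message factor is at most $\frac12\exp(e^{-4\tau\xi_g^2})$. As $P\to0$, the amplitude of a single message cell tends in law to $\zeta_1$, which is almost surely nonzero. Hence the sum of $e^{-4\tau\xi_g^2}$ over all single message cells is $o_P(k)$ w.h.p.

Let $n_c$ be the number of active message atoms of equation $c$. W.h.p.\ $\sum n_c=\mu J+o_P(k)$ and $\sum n_c^2\le3\mu^2J$, and at most $2\eta J$ equations meet $Z$. By the Cauchy--Schwarz inequality and \eqref{eq:const}, those equations hold at most $3\mu\sqrt\eta J\le\delta J/10$ active message atoms. Altogether, w.h.p.
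\begin{equation}\label{eq:small}
\rho\{\ve u':\|\ve u'-\ve u\|\le r_0\}\le e^{-\HH+\delta J/10+o_P(k)}.
\end{equation}
Applying \eqref{eq:chernoff} to the data cells alone, with $r=r_1$ and $\tau=1$, gives w.h.p.
\begin{equation}\label{eq:large}
\rho(U(\ve u))\le e^{-k\ell h_1/3}.
\end{equation}

We now add the hash rows. With $\phi$ the standard Gaussian density on $\real^{n_h}$,
\[
\rho'(U(\ve u))=\frac{\int_{U(\ve u)}\phi(\ve y_h-\gamma\ve G\ve u')\,\rho(d\ve u')}{\int\phi(\ve y_h-\gamma\ve G\ve u')\,\rho(d\ve u')}.
\]
The denominator is the conditional density of $\ve y_h$, evaluated at $\ve y_h$. W.h.p.\ this vector lies in the centered ball of radius $2\gamma r_2\sqrt{n_h}$, whose volume is at most $(10\gamma r_2)^{n_h}$. The part of this ball where the density is below $(20\gamma r_2)^{-n_h}$ has probability at most $2^{-n_h}$. So the denominator is at least $(20\gamma r_2)^{-n_h}$ w.h.p.

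For the numerator, condition on $(\FF,\ve u)$ and average over $\ve G$ and the hash noise, which are independent of them. The mean of $\phi(\ve y_h-\gamma\ve G\ve u')$ is $\big(2\pi(2+\gamma^2\|\ve u-\ve u'\|^2)\big)^{-n_h/2}$. By Markov's inequality, the numerator is w.h.p.\ at most
\[
e^{n_h}\Big(\rho\{\ve u':\|\ve u'-\ve u\|\le r_0\}+\rho(U(\ve u))\,(\gamma r_0)^{-n_h}\Big).
\]
Using \eqref{eq:cap}, \eqref{eq:small} and \eqref{eq:large}, we conclude that w.h.p.
\[
\rho'(U(\ve u))\le e^{-0.4\delta J+o_P(k)}+e^{-k\ell h_1/3+o_P(k)}\le e^{-\delta J/5},
\]
as required. \done
\end{pf}

We can now state the main result. Let $c=h_1/20$, a positive universal constant.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{as:random} holds. For every $0<\varepsilon\le1$ there is $P_0>0$ with the following property. Fix any $0<P\le P_0$ and any $\sigma_x,\sigma$ with $\sigma_x/\sigma\ge2\exp(\ln^3(1/P))$. Then there are random dictionaries $\ve D\in\real^{n\times m}$, with normalized atoms, $n\to\infty$ and $n\le m=O(n)$, such that:
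\begin{enumerate}
\item With probability tending to one,
\[
\MMSE(\ve D)\le(1+\varepsilon)\,\Oracle(\ve D).
\]
\item For every efficient estimator $\hat{\ve w}$, with probability tending to one,
\[
\|\hat{\ve w}(\ve D,\ve y)-\ve w\|^2\ge c\,\ln(1/P)\,\Oracle(\ve D).
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Take the dictionary of Section \ref{sec:dict} with $\Theta=\sigma_x/\sigma$, and keep the units of that section. The first claim follows from Theorem \ref{th:mmse}. Say that the estimator \emph{succeeds} if $\|\hat{\ve w}-\ve w\|^2\le k\ell h_1/10$. Since $\ell\ge L$ and $\Oracle\le2k$ w.h.p., it suffices to show that the success probability tends to zero.

\emph{A test.} Given $\ve D$, $\ve u$, and $\ve y$ without its last entry, draw $m^2$ independent uniform values in $[-m,m]$. Run the estimator with each of them as the last entry, using the same internal random bits. Accept if the data rows of some output are within squared distance $k\ell h_1/9$ of $\ve u_{\rm d}$. The margins between this threshold, $k\ell h_1/10$ and $(r_1/2)^2=k\ell h_1/8$ absorb all rounding.

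In the true model the last entry of $\ve y$ has variance $O(m)$, so it lies in $[-m,m]$ w.h.p. Condition on everything except the noise in that entry. Let $\kappa$ be the conditional probability that the entry is in $[-m,m]$ and the estimator succeeds. The successful values in this interval have Lebesgue measure at least $\kappa$. The test therefore accepts with conditional probability at least $1-e^{-\kappa m/2}\ge\kappa(1-e^{-m/2})$. Thus
\begin{equation}\label{eq:test}
\Pr(\text{accept in the true model})\ge\Pr(\text{success})-o(1).
\end{equation}

In the ideal experiment, each of the $m^2$ outputs is a function of $(\FF,\ve G,\ve y_h)$ and of independent randomness. For one output, consider the vectors $\ve u$ whose data part is within $r_1/2$ of it and for which $\rho'(U(\ve u))\le e^{-\delta J/5}$. If this set is nonempty, it lies in $U(\ve u)$ for any of its members, so its $\rho'$-measure is at most $e^{-\delta J/5}$. By Lemma \ref{le:ideal},
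\begin{equation}\label{eq:testideal}
\Pr(\text{accept in the ideal experiment})\le m^2e^{-\delta J/5}+o(1)=o(1).
\end{equation}

\emph{The reduction.} We are given a random 3XOR system with $N$ variables and $100J$ equations. Its right-hand sides are either uniform, or noisy parities of a secret $\ve s^*$. Sample the cleanliness indicators, $\ve A$ and $\ve G$, and compute $Z$ and the classes. Reject if $|Z|>\omega N$.

Assign a different variable of the given system to each class. Give every variable of that system two seats, and seat the one or two members of its class, if it has one. For each given equation choose a random seat at each of its three positions, and keep the equation if all three seats are occupied. This happens with probability at least $(3/8)^3$, so w.h.p.\ at least $2J$ equations are kept. Reject otherwise. The occupants of a kept equation form a uniform triple outside $Z$. Replace the free equations of $\ve A$ by these triples. By Proposition \ref{pr:sim}, this preserves the joint law of $\ve A$ and the indicators, and leaves $Z$ and the classes unchanged. Now build $\ve D$.

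Draw a uniform $\ve r\in\mathbb F_2^N$, and define implicitly
\[
s_i=r_i\quad(i\in Z),\qquad s_i=r_i+s^*_{\mathrm{class}(i)}\quad(i\notin Z).
\]
Then $\ve s$ is uniform and independent of $\ve A$ and the indicators. We know $s_i$ for $i\in Z$, and we know $s_i+s_j=r_i+r_j$ for every pair. We draw $e_c$ ourselves for the equations that meet $Z$. For a free equation, let $z_c$ be the given right-hand side plus $(\ve A\ve r)_c$. Generate $\ve u$ and the measurements by Proposition \ref{pr:sim}, and run the test.

Up to $o(1)$, uniform right-hand sides produce the ideal experiment, and noisy parities produce the true model. By \eqref{eq:testideal} and Assumption \ref{as:random}, the test accepts with probability $o(1)$ in the true model. Inequality \eqref{eq:test} completes the proof. \done
\end{pf}

\subsection{Fixed Dictionaries}

In Theorem \ref{th:main} the estimator may spend any polynomial amount of time adapting to $\ve D$. In practice the dictionary is chosen once, and one might hope that a costly offline stage would produce a fast and accurate denoiser for it. The stronger assumption excludes this too.

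\begin{theorem}\label{th:fixed}
Under Assumption \ref{as:fixed}, the conclusions of Theorem \ref{th:main} hold for a deterministic sequence of dictionaries. In particular, they hold for polynomial-size estimators that depend on the dictionary in an arbitrary way.
\end{theorem}

\begin{pf}
By Markov's inequality we can fix a sequence of pairs $(\ve A,\ve G)$ that satisfy Lemma \ref{le:graph} and Theorem \ref{th:mmse}, and for which the event of Lemma \ref{le:ideal} has conditional probability tending to one. This choice does not involve the estimator. Inequalities \eqref{eq:test} and \eqref{eq:testideal} then hold for every estimator.

Suppose that an efficient estimator succeeds with probability bounded away from zero along a subsequence. By Markov's inequality and averaging, we can fix the cleanliness indicators so that the test accepts with probability $o(1)$ in the ideal experiment, and, along the subsequence, with probability bounded away from zero in the true model. This fixes $Z$ and the classes.

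Let $\ve A'$ be the matrix of the free equations with each variable replaced by its class, padded with zero columns to $N$ columns. The last part of the reduction above, from the choice of $\ve r$ onward, shows that $\ve A'$ is not $p$-hard. It has $O(N)$ rows with at most three ones each. To contradict Assumption \ref{as:fixed}, it remains to exclude short dependencies.

Let $T$ be a nonempty set of rows of $\ve A'$ that sum to zero. Suppose that their positions involve $j$ classes, of which $j_2$ are pairs. Each class occurs at least twice, so $|T|\ge2j/3$. Let $V$ consist of the members of these classes and, for each pair, the third variable of the equation that defines it. Then $|V|\le j+2j_2$, and $V$ contains at least
\[
|T|+j_2\ge\tfrac23j+j_2\ge\tfrac59(j+2j_2)>0.55|V|
\]
equations of $\ve A$. Lemma \ref{le:graph} forces $|V|>2\omega N$. Since $|V|\le3j\le9|T|/2$, we obtain $|T|>4\omega N/9$. \done
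\end{pf}

\subsection{The Bounds -- A Summary}

\begin{corollary}
Under Assumption \ref{as:random}, for every constant $C$ there are fixed values of $P,\sigma_x,\sigma$ for which no polynomial-time denoiser has mean squared error at most $C\cdot\MMSE(\ve D)$ on all normalized dictionaries. Moreover, on the dictionaries of Theorem \ref{th:main}, the output of every efficient sampler has expected total variation distance at least $1-4/(c\ln(1/P))-o(1)$ from the posterior law of $\ve w$, even after both are rounded to polynomially small accuracy.
\end{corollary}

\begin{pf}
For the first claim take $\varepsilon=1$ and $c\ln(1/P)>2C$. For the second, an exact posterior sample has mean squared error $2\MMSE\le4\Oracle$ w.h.p.\ over $\ve D$. By Markov's inequality, its error is below $c\ln(1/P)\Oracle$ with probability at least $1-4/(c\ln(1/P))-o(1)$. For an efficient sampler this probability is $o(1)$. \done
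\end{pf}

The three errors are therefore ranked as follows on our dictionaries. The oracle and the MMSE estimator both have error close to $k\sigma^2$, while every efficient estimator has error at least of order $k\sigma^2\ln(1/P)$. This covers greedy and convex pursuits, their randomized averages, message passing, Markov chains run for polynomial time and, under Assumption \ref{as:fixed}, networks of polynomial size however they were trained.

\section{Summary and Conclusions}\label{sec:sum}

Over a unitary dictionary, the Bernoulli--Gaussian model has an optimal denoiser in closed form. We have shown, under a standard average-case assumption, that over a redundant dictionary its performance cannot in general be approached within any constant factor that is uniform in the model parameters. The failure occurs on typical measurements, with an exactly known prior and with parameters independent of the dimension. A factor of order at least $\ln(1/P)$ is thus unavoidable in any oracle inequality that an efficient estimator satisfies on all dictionaries, even on those where the MMSE estimator needs no such factor.

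The result has limits. The lower bounds are conditional. The dictionaries are specially built and highly coherent, and the constants require a very small $P$ and a very high signal-to-noise ratio, so they are not suited to numerical experiments. We make no claim about Gaussian dictionaries, wavelet frames or unions of two unitary bases, and we do not show that $\ln(1/P)$ is the largest possible gap.

\begin{thebibliography}{99}
\bibitem{TYPE} J.S. Turek, I. Yavneh, M. Protter, M. Elad, On MMSE and MAP denoising under sparse representation modeling over a unitary dictionary, arXiv:1003.3984, 2010.
\bibitem{LS} E.G. Larsson, Y. Sel\'en, Linear regression with a sparse parameter vector, IEEE Trans. Signal Process. 55 (2007).
\bibitem{SPZ} P. Schniter, L.C. Potter, J. Ziniel, Fast Bayesian matching pursuit, Information Theory and Applications Workshop, 2008.
\bibitem{EY} M. Elad, I. Yavneh, A plurality of sparse representations is better than the sparsest one alone, IEEE Trans. Inform. Theory 55 (2009).
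\bibitem{SSRLE} D. Simon, J. Sulam, Y. Romano, Y.M. Lu, M. Elad, MMSE approximation for sparse coding algorithms using stochastic resonance, arXiv:1806.10171, 2018.
\bibitem{CT} E. Cand\`es, T. Tao, The Dantzig selector: statistical estimation when $p$ is much larger than $n$, Ann. Statist. 35 (2007).
\bibitem{BEE} Z. Ben-Haim, Y.C. Eldar, M. Elad, Coherence-based performance guarantees for estimating a sparse vector under random noise, arXiv:0903.4579, 2009.
\bibitem{Nat} B.K. Natarajan, Sparse approximate solutions to linear systems, SIAM J. Comput. 24 (1995).
\bibitem{ZWJ} Y. Zhang, M.J. Wainwright, M.I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, COLT, 2014.
\bibitem{FKT} D. Foster, H. Karloff, J. Thaler, Variable selection is hard, COLT, 2015.
\bibitem{GVV} A. Gupte, N. Vafa, V. Vaikuntanathan, Sparse linear regression and lattice problems, TCC, 2024.
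\bibitem{LMW} H. Lin, V. Mirrokni, D.P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.
\bibitem{BDT} R.-D. Buhai, J. Ding, S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, COLT, 2024.
\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka, D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, COLT, 2024.
\bibitem{CMS} G. Chandrasekaran, R. Meka, K. Stavropoulos, Sparse linear regression is easy on random supports, arXiv:2511.06211, 2025.
\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a, Optimal errors and phase transitions in high-dimensional generalized linear models, Proc. Natl. Acad. Sci. USA 116 (2019).
\bibitem{GZ} D. Gamarnik, I. Zadik, Sparse high-dimensional linear regression. Algorithmic barriers and a local search algorithm, arXiv:1711.04952, 2017.
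\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu, The estimation error of general first order methods, COLT, 2020.
\bibitem{FP} A.S. Bandeira, A. El Alaoui, S.B. Hopkins, T. Schramm, A.S. Wein, I. Zadik, The Franz--Parisi criterion and computational trade-offs in high dimensional statistics, NeurIPS, 2022.
\bibitem{GJPPX} S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun, Diffusion posterior sampling is computationally intractable, ICML, 2024.
\bibitem{Feige} U. Feige, Relations between average case complexity and approximation complexity, STOC, 2002.
\bibitem{Alek} M. Alekhnovich, More on average case vs approximation complexity, FOCS, 2003.
\bibitem{Lukacs} E. Lukacs, A characterization of the gamma distribution, Ann. Math. Statist. 26 (1955).
\bibitem{SW} D. Slepian, J.K. Wolf, Noiseless coding of correlated information sources, IEEE Trans. Inform. Theory 19 (1973).
\bibitem{RXZ} G. Reeves, J. Xu, I. Zadik, The all-or-nothing phenomenon in sparse linear regression, COLT, 2019.
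\bibitem{HIKR} S. Halevi, Y. Ishai, E. Kushilevitz, T. Rabin, Additive randomized encodings and their applications, CRYPTO, 2023.
\bibitem{DDF} A. Duc, S. Dziembowski, S. Faust, Unifying leakage models: from probing attacks to noisy leakage, EUROCRYPT, 2014.
\bibitem{AR} M. Alekhnovich, A. Razborov, Lower bounds for polynomial calculus: non-binomial case, FOCS, 2001.
\bibitem{ABW} B. Applebaum, B. Barak, A. Wigderson, Public-key cryptography from different assumptions, STOC, 2010.
\bibitem{ADINZ} B. Applebaum, I. Damg{\aa}rd, Y. Ishai, M. Nielsen, L. Zichron, Secure arithmetic computation with constant computational overhead, CRYPTO, 2017.
\end{thebibliography}

\end{document}
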